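# An Exact Anchoring Condition for the Modified Halpern Method with Regular Parameters for Hierarchical and Split Inclusion Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorems of Moudafi and of Chaloemyotphong and Kangtunyakarn for hierarchical fixed point problems rest on a condition on the iterates that cannot be checked in advance. We determine when no such condition is needed. Let $\sigma_n$ be the weight of the outer mapping and $\mu_n=o(\sigma_n)$ the weight of the Halpern anchor. Assume that the relaxation is constant and that both sequences are regular in a sense that includes powers and logarithms. We prove that all weak cluster points of bounded runs are solutions, for every pair of nonexpansive mappings, if and only if
$$n\sigma_n^2+\sum_{k=m(n)}^n\mu_k\to\infty,$$
where $m(n)$ is the first $k$ with $\sigma_k\le k\sigma_n^2$. For $\sigma_n=(n+1)^{-p}$ with $1/2\le p<1$, an anchor of order $1/(n\log^rn)$ works exactly when $r<1$. Thus Halpern's condition $\sum\mu_n=\infty$ is not enough. For $0<p<1$ and harmonic anchors we also find the exact worst-case exponent of the residual. The criterion carries over to the split combination of variational inclusion problem.

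**Keywords:** hierarchical fixed point problem; Halpern iteration; split variational inclusion problem; last iterate

**MSC:** 47H09; 47J25; 49J40

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex.

**Definition 1.** A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. Its fixed point set is $Fix(T)$. A mapping $W:C\to H$ is *$a$-inverse strongly monotone* if $\langle Wx-Wy,x-y\rangle\ge a\|Wx-Wy\|^2$ for all $x,y\in C$.

For nonexpansive $S,T:C\to C$, the *hierarchical fixed point problem* of Moudafi and Maingé [1] asks for a point of
$$\Phi=\{x^*\in Fix(T):\langle x^*-Sx^*,z-x^*\rangle\ge0\ \text{ for all }z\in Fix(T)\}.$$
Moudafi [2] studied the iteration $x_{n+1}=y_n$, where
$$y_n=(1-\alpha_n)x_n+\alpha_n(\sigma_nSx_n+(1-\sigma_n)Tx_n).$$
Chaloemyotphong and Kangtunyakarn [3] added a Halpern anchor $u$ [4] and a step $u_n$ for a split inclusion problem in the sense of [5]:
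$$x_{n+1}=\mu_nu+\varphi_ny_n+\theta_nu_n.$$
Both papers assume $\sum\sigma_n<\infty$, together with a hypothesis which, for constant $\alpha_n$, reads
$$\|x_n-y_n\|=o(\sigma_n).\tag{1}$$
This is a condition on the sequence that the method produces. For summable $\sigma_n$ it fails already when $T=I$ and $S=0$ (Example 1). The examples in [3] raise the question of which assumptions on the parameters are really needed.

Sufficient conditions on the parameters are known for strong anchors [6–8]. For instance, Lemmas 8 and 9 of [8] show that the cluster points of bounded runs of a viscosity form of the method are solutions if $\mu_n=o(\sigma_n)$, $\sum\mu_n=\infty$, and
$$|\sigma_{n+1}^{-1}-\sigma_n^{-1}|=O(\mu_n),\qquad|\sigma_{n+1}-\sigma_n|+|\mu_{n+1}-\mu_n|=o(\mu_n\sigma_n).$$
For $\sigma_n=n^{-p}$ this forces $p<1/2$ and excludes Halpern's classical weight $\mu_n\sim1/n$.

Recent diagonal methods allow more general monotone operators, but their convergence theorems assume a geometric condition of Attouch–Czarnecki type. They give last-iterate convergence when the outer level is a convex objective [9], and convergence of averages when it is a variational inequality [10].

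We study the scheme
$$\begin{cases}y_n=(1-\alpha)x_n+\alpha(\sigma_nSx_n+(1-\sigma_n)Tx_n),\\ x_{n+1}=\mu_nu+(1-\mu_n)y_n,\end{cases}\tag{2}$$
with $u,x_1\in C$ and $\alpha\in(0,1)$. A sequence generated by (2) is called a *run*. If $C$ is bounded, every run is bounded.

**Definition 2.** The parameters $\sigma_n\in(0,1)$ and $\mu_n\in[0,1)$ are *regular* if, for some $\kappa\ge1$:

- (R1) $\{\sigma_n\}$ is convex and $\sigma_n/(\kappa n)\le\sigma_n-\sigma_{n+1}\le\kappa\sigma_n/n$;
- (R2) $|\mu_{n+1}-\mu_n|\le\kappa\mu_n/n$ and $\mu_n/\sigma_n\to0$;
- (R3) $n\sigma_n$ and $n\mu_n$ have limits in $[0,\infty]$.

For regular parameters we put
$$m(n)=\min\{k\ge1:\sigma_k\le k\sigma_n^2\},\qquad\Lambda_n=n\sigma_n^2+\sum_{k=m(n)}^n\mu_k,$$
an empty sum being zero. Our results, all for regular parameters, are the following.

(i) If $\Lambda_n\to\infty$, every weak cluster point of a bounded run lies in $\Phi$. Neither (1) nor an error bound is needed (Theorem 1).

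(ii) If $\Lambda_n\not\to\infty$, there is a problem on a ball of $\ell^2$ with a unique solution and a run that does not converge weakly to it (Theorem 1).

(iii) For $\sigma_n=(n+1)^{-p}$ with $0<p<1$ and harmonic anchors, we find the exact worst-case exponent of $\|x_n-y_n\|$. This decides, except on one curve, when (1) holds automatically (Theorem 2).

(iv) The same criterion governs the method of [3] with constant relaxation and a fixed ratio $\varphi_n/\theta_n$ (Theorem 3).

We do not claim strong convergence, or convergence of the whole sequence when $\Phi$ has several points.

Two of our tools have known antecedents. Extending a prescribed orbit by Kirszbraun's theorem goes back to Genel and Lindenstrauss [11]. The link between averaged iterations and Bernoulli sums appears in [12]. In addition, the summation by parts in Lemma 3 plays the role that the objective-value correction plays in [9].

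## 2. Preliminaries

The parameters are regular throughout. We write $X\lesssim Y$ if $X\le KY$ with $K$ independent of the indices, and $X\asymp Y$ if also $Y\lesssim X$. Constants may depend on $\alpha$, on the parameter sequences, and on a given bounded run.

By regularity, $\sigma_n\downarrow0$, $\mu_n\lesssim\sigma_n$ and $\sup\mu_n<1$. Also $\sigma_k\asymp\sigma_n$ when $k\asymp n$, and
$$\sigma_k-\sigma_{k+\tau}\lesssim\tau\sigma_k/k\quad(\tau\ge1),\qquad|\mu_{k+\tau}-\mu_k|\lesssim\tau\mu_k/k\quad(1\le\tau\le k).\tag{3}$$
We abbreviate $\bar T=I-T$, $\bar S=I-S$ and $d_k=x_{k+1}-x_k$.

**Lemma 1** ([13]).

(i) *If $T:C\to C$ is nonexpansive, then $Fix(T)$ is closed and convex, and $\bar T$ is $\frac12$-inverse strongly monotone. If $x_n\rightharpoonup x$ and $\bar Tx_n\to0$, then $x\in Fix(T)$.*

(ii) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

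(iii) *If nonexpansive $T_1,T_2$ have a common fixed point and $0<t<1$, then $Fix(tT_1+(1-t)T_2)=Fix(T_1)\cap Fix(T_2)$.*

**Lemma 2.** *We have $m(n)\to\infty$, and $m(n)\ge1/\sigma_n$ whenever $m(n)\le n$. Moreover:*

(i) *if $n\sigma_n\to\infty$, then $m(n)/n\to0$;*

(ii) *if $\lim n\mu_n>0$, then $n\sigma_n\to\infty$ and $\Lambda_n\to\infty$;*

(iii) *if $\lim n\sigma_n<\infty$, then $n\mu_n\to0$ and $\Lambda_n\to0$.*

**Proof.** The first two assertions follow from the definition of $m(n)$. For fixed $\epsilon>0$ and $k=\lceil\epsilon n\rceil$ we have $\sigma_k/k\asymp\sigma_n/n$, which gives (i). In (ii), (R2) gives $n\sigma_n\to\infty$, and then $\Lambda_n\gtrsim\log(n/m(n))\to\infty$. In (iii), $n\mu_n\to0$ by (R2), and the sum in $\Lambda_n$ is empty or starts at $m(n)\gtrsim n$. $\square$

The next lemma compares a run with its own shift by $\tau$ steps.

**Lemma 3.** *Let $\{x_n\}$ be a bounded run and $\vartheta\in[1,2)$. For $\tau\ge1$ write $\Delta z_k=z_{k+\tau}-z_k$ and*
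$$E_k=\|\Delta x_k\|^2,\qquad v_k=(1-\sigma_k)\Delta(\bar Tx_k)+\sigma_k\Delta(\bar Sx_k),\qquad P_{k,n}=\prod_{i=k}^{n-1}(1-\mu_i)^\vartheta.$$
*There is $K$, independent of $\tau,m,n$, such that for $\tau\le m\le n$,*
$$E_n+\frac{\alpha(1-\alpha)}2\sum_{k=m}^{n-1}P_{k,n}\|v_k\|^2\le P_{m,n}E_m+K\tau^2\frac{\sigma_m}m.\tag{4}$$

**Proof.** Let $k\ge\tau$, $g_k=Tx_k-Sx_k$ and $\delta_k=\sigma_k-\sigma_{k+\tau}$. From (2),
$$\Delta y_k=\Delta x_k-\alpha v_k+\alpha\delta_kg_{k+\tau},\qquad\Delta x_{k+1}=(1-\mu_k)\Delta y_k+(\mu_{k+\tau}-\mu_k)(u-y_{k+\tau}).\tag{5}$$
By Lemma 1(i), $2\langle v_k,\Delta x_k\rangle\ge V_k$, where
$$V_k=(1-\sigma_k)\|\Delta(\bar Tx_k)\|^2+\sigma_k\|\Delta(\bar Sx_k)\|^2=\|v_k\|^2+\sigma_k(1-\sigma_k)\|\Delta g_k\|^2.$$
Hence $\|\Delta x_k-\alpha v_k\|^2\le E_k-\alpha(1-\alpha)V_k$.

Put $\Psi_k=\sum_{i=k}^{k+\tau-1}\langle g_i,x_i\rangle$, so that $|\Psi_k|\lesssim\tau$. Then
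$$\langle g_{k+\tau},\Delta x_k\rangle=\Psi_{k+1}-\Psi_k-\langle\Delta g_k,x_k\rangle,\qquad|\langle\Delta g_k,x_k\rangle|\lesssim\sqrt{V_k/\sigma_k}.$$
Squaring the first identity in (5) and using Young's inequality, we get
$$\|\Delta y_k\|^2\le E_k-\tfrac12\alpha(1-\alpha)V_k+2\alpha\delta_k(\Psi_{k+1}-\Psi_k)+K\delta_k^2/\sigma_k.$$

To the second identity we apply $\|a+b\|^2\le\|a\|^2/(1-t)+\|b\|^2/t$ with
$$t=1-(1-\mu_k)^{2-\vartheta}\ge(2-\vartheta)\mu_k.$$
If $\mu_k=0$, the term $b$ is absent. Together with (3), this gives
$$E_{k+1}\le(1-\mu_k)^\vartheta\Big(E_k-\tfrac12\alpha(1-\alpha)V_k+2\alpha\delta_k(\Psi_{k+1}-\Psi_k)\Big)+K\tau^2\frac{\sigma_k}{k^2}.$$

Multiply by $P_{k+1,n}$ and sum over $m\le k<n$. The sequence $P_{k,n}\le1$ is nondecreasing in $k$, and $\delta_k$ is nonincreasing by convexity. So $P_{k,n}\delta_k$ has total variation at most $2\delta_m$, and summation by parts gives
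$$\Big|\sum_kP_{k,n}\delta_k(\Psi_{k+1}-\Psi_k)\Big|\lesssim\tau\delta_m\lesssim\tau^2\sigma_m/m.$$
Since $\sum_{k\ge m}\sigma_k/k^2\le2\sigma_m/m$, we obtain (4). $\square$

**Lemma 4.** *Let $n\mu_n$ be bounded and let $\{x_n\}$ be a bounded run. Suppose that $r\ge0$, $\sigma_n\lesssim n^{-2r}$, and $\|x_{n+\tau}-x_n\|\lesssim n^{-r}$ for $1\le\tau\le\sqrt n$. Then $\|d_n\|\lesssim n^{-1/2-r}$. In particular, taking $r=0$, we always have $\|d_n\|\lesssim n^{-1/2}$.*

**Proof.** Use Lemma 3 with $\tau=\vartheta=1$, so that $E_k=\|d_k\|^2$. Put $X=E_m+\sigma_m/m$. For $m\le k\le2m$ we have $P_{k,2m}\gtrsim1$, so (4) gives
$$E_k\lesssim X,\qquad\sum_{k=m}^{2m-1}\|v_k\|^2\lesssim X.$$
By (5), $\|d_{k+1}-d_k\|\lesssim\|v_k\|+\mu_k\|d_k\|+\sigma_k/k$. The Cauchy–Schwarz inequality therefore yields
$$\sum_{k=m}^{2m-1}\|d_{k+1}-d_k\|\lesssim\sqrt{mX}.$$

Divide $[m,2m)$ into $O(\sqrt m)$ integer intervals $[i,j)$ of length at most $\sqrt m$. On each of them,
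$$\sum_{k=i}^{j-1}\|d_k\|^2=\langle d_j,x_j-x_i\rangle-\sum_{k=i}^{j-1}\langle d_{k+1}-d_k,x_{k+1}-x_i\rangle.$$
Adding these identities gives $\sum_{k=m}^{2m-1}E_k\lesssim m^{-r}\sqrt{mX}$.

By (4), $E_{2m}\le E_k+K\sigma_m/m$ for $m\le k\le 2m$. Thus $Y_m=m^{1+2r}E_m$ satisfies $Y_{2m}\lesssim\sqrt{Y_m+1}$. So $Y_m$ is bounded along the powers of two, and (4) extends the bound to all $m$. $\square$

**Lemma 5.** *Let $\{x_n\}$ be a bounded run. Then $\|\bar Tx_n\|\lesssim\|d_n\|+\sigma_n$. Uniformly for $z$ in bounded subsets of $Fix(T)$,*
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha\sigma_k\langle\bar Sx_k,x_k-z\rangle+K(\sigma_k^2+\mu_k).\tag{6}$$
*If $n\sigma_n\to\infty$ and $\xi_n=\max\{\|x_{n+\tau}-x_n\|:1\le\tau\le\lceil1/\sigma_n\rceil\}$, then for large $n$,*
$$\langle\bar Sx_n,x_n-z\rangle\le K(\xi_n+\sigma_n+\mu_n/\sigma_n).\tag{7}$$

**Proof.** The first bound follows from $y_n=x_n-\alpha\bar Tx_n+O(\sigma_n)$ and $x_{n+1}=y_n+O(\mu_n)$.

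For (6), expand $\|y_k-z\|^2$ and use $2\langle\bar Tx_k,x_k-z\rangle\ge\|\bar Tx_k\|^2$ together with
$$\alpha^2\|(1-\sigma_k)\bar Tx_k+\sigma_k\bar Sx_k\|^2\le\alpha(1-\sigma_k)\|\bar Tx_k\|^2+K\sigma_k^2.$$

For (7), sum (6) over $n\le k<n+\lceil1/\sigma_n\rceil$. On this range $\sum\sigma_k\asymp1$ and $\sum(\sigma_k^2+\mu_k)\lesssim\sigma_n+\mu_n/\sigma_n$. Both $\|x_k-z\|^2$ and $\langle\bar Sx_k,x_k-z\rangle$ differ from their values at $n$ by $O(\xi_n)$. $\square$

The remaining lemmas serve the counterexamples. We prescribe a whole run, built from finite-dimensional blocks. A small rise $c_k$ of the outer objective sets a block in motion. Much later, that motion allows the run to leave the solution.

For $\omega>0$ put $\rho_{kl}=\min\{1,\omega|l-k|\}$.

**Definition 3.** Let $K_0\ge1$, $\eta>0$ and $N\in\mathbb N$. An *$(\eta,N)$-cell with constant $K_0$* consists of a finite-dimensional Euclidean space $W$, a number $\lambda\in(0,1)$, and sequences $w_k,\tilde w_k\in W$, $c_k\in[-\eta,0]$ such that:

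- (C1) $w_{k+1}=(1-\mu_k)((1-\alpha)w_k+\alpha\tilde w_k)$, $w_k=0$ for $k\le N$, $\|w_k\|\le K_0$, and $w_k\to0$;
- (C2) $c_k\to0$, $0\le c_{k+1}-c_k\le\eta\sigma_k$, and $|c_{k+2}-2c_{k+1}+c_k|\le\eta\sigma_k/k$;
- (C3) for all $k<l$,
$$R_{kl}:=\lambda^2\|w_k-w_l\|^2-\|\tilde w_k-\tilde w_l\|^2+(c_l-c_k)(\sigma_k-\sigma_l)\ge0.$$

The cell is *charged* if there are also an integer $n\ge3N$ and $\omega\in[3/n,1/2]$ such that:

- (C4) $\sigma_n\le K_0\omega$, and $R_{kl}\ge\omega\rho_{kl}^2/K_0$ whenever $k<l$ and one of $k,l$ lies in $\mathcal I=[n-1/\omega,n+1/\omega]$.

**Lemma 6.** *Let $n\mu_n$ be bounded and $\sum\sigma_n=\infty$. Suppose that an $(\eta,N)$-cell is assigned to every pair $(\eta,N)$, all with the same constant $K_0$. Then there are a closed ball $C\subset\ell^2$, nonexpansive $S,T:C\to C$ with $\Phi=\{0\}$, a run with $u=0$, and assigned $(\eta_j,N_j)$-cells with $N_j\to\infty$, such that*
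$$\|x_k-y_k\|\ge\alpha\|w_k^{(j)}-\tilde w_k^{(j)}\|\quad\text{for all }j,k.$$
*If all the cells are charged, the run has a nonzero weak cluster point.*

**Proof.** **Step 1. Two scalar constructions.** Let $s_1\ge0$ and
$$s_{k+1}=(1-\mu_k)((1-\alpha)s_k+\alpha\sigma_k).$$
Then $s_k\lesssim\sigma_k$. Subtracting consecutive equations shows that $t_k=k(s_k-s_{k+1})/\sigma_k$ satisfies
$$t_{k+1}=(1-\alpha+o(1))t_k+\alpha k(\sigma_k-\sigma_{k+1})/\sigma_k+o(1).$$
By (R1), $t_k$ is bounded and has a positive lower limit. Raising $s_1$ adds to $s_k$ a strictly decreasing, geometrically small sequence. We may therefore fix $s_1$ so that all $t_k$ are positive. Then, for some $a>0$,
$$a(\sigma_k-\sigma_l)\le s_k-s_l\lesssim\sigma_k-\sigma_l\qquad(k<l).$$

For a real sequence $z$ put $\partial z_k=\alpha^{-1}\big(z_{k+1}/(1-\mu_k)-z_k\big)$. By (R2),
$$|\partial z_{k+1}-\partial z_k|\lesssim|z_{k+2}-2z_{k+1}+z_k|+\mu_k|z_{k+2}-z_{k+1}|+\mu_k|z_{k+2}|/k.\tag{8}$$

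**Step 2. The run.** Take $\eta_j=2^{-j}\eta$ with $\eta$ small. Choose $N_{j+1}>N_j+1$ inductively, so that $\|w_k^{(j)}\|\le2^{-j}$ for $k\ge N_{j+1}-1$. In the charged case require also $N_{j+1}>2n_j+1$.

Put $c=a^{-1}\sum_jc^{(j)}$. By (C2), (8) and $\mu_k\lesssim\min\{1/k,\sigma_k\}$, a small enough $\eta$ ensures that
$$|\partial c_l-\partial c_k|\le\tfrac12(s_k-s_l)\qquad(k<l).\tag{9}$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and support in $[-\frac12,\frac12]$. In the charged case put
$$\beta_k=\sum_j\beta_k^{(j)},\qquad\beta_k^{(j)}=\delta\,\psi(\omega_j(k-n_j)),$$
where $\delta\in(0,1]$ will be chosen below. Otherwise put $\beta=0$. Define
$$h_k=c_k+\beta_k-s_k,\qquad\tilde h_k=c_k+\beta_k+\partial c_k+\partial\beta_k.$$
In $H=\mathbb R\oplus W_1\oplus W_2\oplus\cdots\cong\ell^2$ let $e=(1,0,0,\dots)$ and
$$x_k=(h_k,w_k^{(1)},w_k^{(2)},\dots),\qquad\tilde x_k=(\tilde h_k,\tilde w_k^{(1)},\tilde w_k^{(2)},\dots).$$
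Each of these vectors has finitely many nonzero blocks. By construction,
$$x_{k+1}=(1-\mu_k)\big((1-\alpha)x_k+\alpha(\tilde x_k-\sigma_ke)\big).\tag{10}$$
The sequence $x_k$ is bounded, and hence so is $\tilde x_k$.

**Step 3. Nonexpansiveness.** Let $D$ be the linear mapping that fixes $e$ and multiplies $W_j$ by $\lambda_j$. We claim that, for small $\delta$,
$$\|\tilde x_k-\tilde x_l\|\le\|Dx_k-Dx_l\|\qquad(k<l).\tag{11}$$
Write
$$\Sigma=s_k-s_l,\quad Z=c_l-c_k,\quad F=\partial c_l-\partial c_k,\quad B=\beta_l-\beta_k,\quad Q=\partial\beta_l-\partial\beta_k.$$
Then
$$(h_l-h_k)^2-(\tilde h_l-\tilde h_k)^2=(\Sigma-F)(2Z+\Sigma+F)+2B(\Sigma-F)-Q(2Z+2B+2F+Q).\tag{12}$$
By (9), the first term on the right is at least
$$Z\Sigma\ge\sum_j(c_l^{(j)}-c_k^{(j)})(\sigma_k-\sigma_l).$$
If $\beta=0$, (11) now follows by summing (C3).

In the charged case, let $\rho_j=\min\{1,\omega_j(l-k)\}$ if $k$ or $l$ lies in $\mathcal I_j$, and $\rho_j=0$ otherwise. The intervals $\mathcal I_j^+=[n_j-2/\omega_j,n_j+2/\omega_j]$ are disjoint. On $\mathcal I_j^+$ we have $\sigma_i+\mu_i+1/i\lesssim\omega_j$. Both $\beta^{(j)}$ and $\partial\beta^{(j)}$ vanish outside $\mathcal I_j$, so (8) gives
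$$|\beta_l^{(j)}-\beta_k^{(j)}|\lesssim\delta\rho_j,\qquad|\partial\beta_l^{(j)}-\partial\beta_k^{(j)}|\lesssim\delta\omega_j\rho_j.$$

The second term in (12) is negative only if $B<0$. In that case $k\in\mathcal I_j$ for some $j$, and
$$-B\le\beta_k^{(j)}-\beta_l^{(j)}\lesssim\delta\rho_j,\qquad\Sigma\lesssim\sigma_k\min\{1,(l-k)/k\}\lesssim\omega_j\rho_j.$$

For the third term, we have $|2Z+2B+2F+Q|\lesssim\rho_j$ whenever $\rho_j\ne0$. If $\rho_j=1$, this holds because all four quantities are bounded. Otherwise $k,l\in\mathcal I_j^+$, where each of the four sequences has increments $O(\omega_j)$.

So the last two terms in (12) add up to at least $-K_1\delta\sum_j\omega_j\rho_j^2$, with $K_1$ independent of $\delta$, $k$ and $l$. Consequently
$$\|Dx_k-Dx_l\|^2-\|\tilde x_k-\tilde x_l\|^2\ge\sum_j\big(R_{kl}^{(j)}-K_1\delta\omega_j\rho_j^2\big).$$
By (C3) and (C4), the right side is nonnegative once $\delta\le1/(K_0K_1)$. This proves (11).

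**Step 4. The mappings.** By Lemma 1(ii) there is a nonexpansive $T_0:H\to H$ with $T_0(Dx_k)=\tilde x_k$. Let $C_0$ be a closed ball about $0$ containing all $x_k$ and $\tilde x_k$, and let $C$ be the concentric ball whose radius is larger by one. With $P_{C_0}$ the metric projection, put
$$T=P_{C_0}T_0D,\qquad Sx=Tx-e.$$
Both are nonexpansive self-mappings of $C$. By (10), $\{x_k\}$ is a run with $u=0$. The stated bound follows from $x_k-y_k=\alpha(x_k-\tilde x_k+\sigma_ke)$.

Along $k=N_j-1$, both $x_k$ and $x_{k+1}$ tend to $0$ in norm. Hence $T0=0$ by (10). A fixed point $z$ then satisfies $\|z\|\le\|Dz\|$, so $z\in\mathbb Re$.

Suppose that $z=-te$ is fixed, with $t>0$. Since $\bar S=\bar T+e$, we have $\langle\bar Sx_k,x_k-z\rangle\ge h_k+t\ge t/2$ for large $k$. This contradicts (6), because $\sum\sigma_k=\infty$ and $\sigma_k^2+\mu_k=o(\sigma_k)$.

Thus $0\in Fix(T)\subseteq\{te:t\ge0\}$. Since $\bar S=e$ on $Fix(T)$, we get $\Phi=\{0\}$. Finally, in the charged case $x_{n_j}\rightharpoonup\delta e$. $\square$

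Our first cell is a delay line. A pulse enters at time $m$ and leaves at time $n$. It survives if neither the averaging nor the anchor has flattened it.

**Lemma 7.** *Let $n\mu_n$ be bounded. There are $\varepsilon_0\in(0,1)$, $K_0\ge 1$, and for every $\eta>0$ an integer $M=M(\eta)\ge4$, with the following property. Let $m\le n/2$ be positive integers, let $\omega>0$ satisfy $Mm\omega^2\le\sigma_m$, and let $m\omega$ be large enough in terms of $N$. Put $\Pi=\prod_{k=m}^{n-1}(1-\mu_k)$. Then there is an $(\eta,N)$-cell with constant $K_0$ such that:*

(i) *if $\omega\sqrt n\le\varepsilon_0$, then $\|w_n-\tilde w_n\|\gtrsim\Pi\omega$;*

(ii) *if $\omega\sqrt n\le\varepsilon_0\Pi$, then $R_{kl}\ge\Pi^2\omega\rho_{kl}^2/64$ whenever $k<l$ and $k$ or $l$ lies in $\mathcal I$.*

**Proof.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$. Put $\phi(t)=\chi(t)(1,t)\in\mathbb R^2$. Then
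$$|\phi(t)-\phi(t')|\ge\tfrac13\min\{1,|t-t'|\}\qquad(|t|\le1,\ t'\in\mathbb R).\tag{13}$$
Indeed, for $|t'|\ge2$ the point $(1,t)$ is at distance at least $1/\sqrt5$ from the line spanned by $(1,t')$.

Define $\Pi_k$ by $\Pi_m=1$ and $\Pi_{k+1}=(1-\mu_k)\Pi_k$, so that $\Pi_n=\Pi$. Since $m\omega$ is large, $\Pi_k\le2$ for $k\ge m-3/\omega$. Put
$$J=\lceil\alpha(n-m)\rceil,\qquad W=(\mathbb R^2)^J,\qquad\lambda=2^{-1/J},\qquad f_k=\Pi_k\sqrt\omega\,\phi(\omega(k-m)).$$
Starting from $w_1=0$, define $w_k=(w_k^1,\dots,w_k^J)$ by the recursion in (C1) with
$$\tilde w_k=(f_k,\lambda w_k^1,\dots,\lambda w_k^{J-1}).$$
By convexity of the squared norm, $\|w_k/\Pi_k\|^2\le\sum_i|f_i/\Pi_i|^2\lesssim1$. Also $w_k=0$ for $k\le m-3/\omega$, and $w_k\to0$ once the input has stopped. This gives (C1). Moreover,
$$R_{kl}=\lambda^2|w_k^J-w_l^J|^2-|f_k-f_l|^2+(c_l-c_k)(\sigma_k-\sigma_l).$$

Fix a smooth nonincreasing function $\Theta$, equal to $1$ on $(-\infty,-5]$ and to $0$ on $[5,\infty)$, with $\Theta'<0$ on $[-4,4]$. Put $c_k=-\eta'\Theta(\omega(k-m))$. Since $\omega\le\sigma_m$ and $\omega^2\le\sigma_m/m$, (C2) holds when $\eta'$ is a small fixed multiple of $\eta$.

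We always have $|f_k-f_l|^2\lesssim\omega\rho_{kl}^2$. If $f_k\ne f_l$, then $[k,l]$ contains an integer interval of length at least $\rho_{kl}/(2\omega)$ inside $[m-4/\omega,m+4/\omega]$. By (R1),
$$(c_l-c_k)(\sigma_k-\sigma_l)\gtrsim\eta'\rho_{kl}\cdot\frac{\sigma_m\rho_{kl}}{m\omega}\ge\eta'M\omega\rho_{kl}^2.$$
For large $M=M(\eta)$ we therefore have
$$R_{kl}\ge\lambda^2|w_k^J-w_l^J|^2,\tag{14}$$
and (C3) holds.

Each stage of the recursion for $w_k/\Pi_k$ is a convolution with the geometric distribution $\alpha(1-\alpha)^{i-1}$, $i\ge1$. Let $X$ be a sum of $J$ independent variables with this distribution. Put $Y=\omega(X-n+m)$ and $t_k=\omega(k-n)$. Then
$$w_k^J=\lambda^{J-1}\Pi_k\sqrt\omega\,\bar\phi(t_k),\qquad\text{where }\bar\phi(t)=\mathbb E\,\phi(t-Y).$$
The variable $X$ has mean $J/\alpha$ and variance at most $J/\alpha^2$. Hence $\mathbb E|Y|\lesssim\omega\sqrt n$, and
$$\|\bar\phi-\phi\|_{C^1}\lesssim\omega\sqrt n.\tag{15}$$

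(i) For small $\varepsilon_0$, (15) gives $|w_n^J|\gtrsim\Pi\sqrt\omega$. Since $f_n=0$,
$$|w_n^J|^2\le\|w_n\|^2-\|\tilde w_n\|^2\le2\|w_n\|\,\|w_n-\tilde w_n\|.$$
As $\|w_n\|\lesssim\Pi$, the assertion follows.

(ii) Put $\epsilon_k=(\Pi_k/\Pi)\bar\phi(t_k)-\phi(t_k)$ and $\epsilon_*=\omega\sqrt n/\Pi+1/(m\omega)$. For $k\le m-3/\omega$ we have $\epsilon_k=0$, and for all other $k$ we have $\Pi_k/\Pi\le2/\Pi$. For $|t_k|\le3$ we have $|\Pi_k/\Pi-1|\lesssim1/(m\omega)$ and $\mu_k\lesssim1/m$. So (15) gives
$$|\epsilon_k|\lesssim\epsilon_*\ \text{ for all }k,\qquad|\epsilon_{k+1}-\epsilon_k|\lesssim\epsilon_*\omega\ \text{ for }|t_k|\le3.$$
Thus $|\epsilon_k-\epsilon_l|\le\rho_{kl}/12$ whenever $k$ or $l$ lies in $\mathcal I$, provided $\varepsilon_0$ is small and $m\omega$ is large. By (13), $\lambda|w_k^J-w_l^J|\ge\Pi\sqrt\omega\,\rho_{kl}/8$. Now use (14). $\square$

When $n\sigma_n$ is bounded, a one-dimensional cell that fills slowly and then drains is enough.

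**Lemma 8.** *Suppose that $k\sigma_k\le L$ for all $k$ and $\sum\sigma_k=\infty$. Then there is $K_0$ such that a charged $(\eta,N)$-cell with constant $K_0$ exists for all $\eta$ and $N$.*

**Proof.** Take $M\ge6(L+1)$, large in terms of $\eta$. Choose $m_0\ge N$ with $\mu_k\le\sigma_k/M^2$ for $k\ge m_0$. Then choose $m_0<m<n$ so that both $\sum_{m_0\le k<m}\sigma_k$ and $\sum_{m\le k<n}\sigma_k$ lie in $[M,M+1]$. It follows that $M\le n\sigma_m\le Ln/m$, so $m\le n/3$. Put $\omega=3/n$. Then $\sigma_n\le L\omega$ and $\mathcal I=[2n/3,4n/3]$.

Define
$$f_k=\Gamma^{-1}\max\{0,\min\{\sigma_k-\sigma_m,\sigma_{m_0}-\sigma_k\}\},$$
with $\Gamma$ chosen so that $\sum f_k=1$. The minimum is at least $\sigma_k-\sigma_m-(2\sigma_k-\sigma_{m_0})_+$. Summing over $m_0\le k<m$ and using $k\sigma_k\le L$, we find $\Gamma\ge M-3L\ge M/2$.

Take $W=\mathbb R$, $\lambda^2=1-\omega/2$, $w_1=0$ and $\tilde w_k=(1-\omega)w_k+f_k$. Then $0\le w_k\le1$, and (C1) holds. Since $\sum_{m_0\le k\le2n}\mu_k\le1$, we have $w_k\gtrsim1$ for $m\le k\le2n$. Also $w_{k+1}\le(1-\alpha\omega)w_k$ for $k\ge m$. Hence
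$$w_k-w_l\gtrsim\rho_{kl}\quad\text{if }m\le k<l\text{ and }k\text{ or }l\text{ lies in }\mathcal I.\tag{16}$$

Let $\zeta$ be continuous, with $\zeta(s)=s$ on $[\sigma_n,\sigma_{m_0}]$, zero outside $[\sigma_n/2,2\sigma_{m_0}]$, and affine on the two remaining intervals. Put
$$c_k=-56M^{-2}\sum_{i\ge k}\zeta(\sigma_i).$$
The function $\zeta$ is $2$-Lipschitz, $0\le\zeta(s)\le s$, and $\sum_i\zeta(\sigma_i)\le2M+2+3L$. So (C2) holds for large $M$.

Suppose that $k<l$ and $f_k\ne f_l$. Then $k'=\max\{k,m_0\}<m$ and $l'=\min\{l,n\}>k'$. Put $\Sigma=\sum_{k'\le i<l'}\sigma_i$. We have
$$c_l-c_k\ge56\Sigma/M^2,\qquad|f_k-f_l|\le\frac2M\min\{\sigma_k-\sigma_l,\Sigma\},\qquad|w_k-w_l|\le6\Sigma/M.$$
The last bound is clear if $l>n$, since then $\Sigma\ge M$. If $l\le n$, it follows from $|w_{i+1}-w_i|\le3\sigma_i/M+\omega$, because the average of $\sigma_i$ over $[k',l)$ is at least $M/n$.

Therefore, for all $k<l$,
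$$2|w_k-w_l||f_k-f_l|+|f_k-f_l|^2\le\tfrac12(c_l-c_k)(\sigma_k-\sigma_l),$$
and so
$$R_{kl}\ge\tfrac12\omega|w_k-w_l|^2+\tfrac12(c_l-c_k)(\sigma_k-\sigma_l).$$
This proves (C3). By (16), it also proves (C4) when $k\ge m$. If $k<m$ and $l\in\mathcal I$, then $c_l-c_k\ge28/M$ and $\sigma_k-\sigma_l\ge M/(2n)$. Hence $R_{kl}\ge\omega$. $\square$

## 3. Main Result

**Theorem 1.** *Let $\alpha\in(0,1)$ and let $\{\sigma_n\}$, $\{\mu_n\}$ be regular. The following are equivalent.*

(a) *$\Lambda_n\to\infty$.*

(b) *For all $H$, $C$ and nonexpansive $S,T:C\to C$, every bounded run of (2) satisfies*
$$\|x_n-Tx_n\|\to0,\qquad\limsup_{n\to\infty}\langle x_n-Sx_n,x_n-z\rangle\le0\quad\text{for all }z\in Fix(T),$$
*and all its weak cluster points lie in $\Phi$.*

(c) *Whenever $C$ is a closed ball of $\ell^2$ and $\Phi$ is a single point, every run converges weakly to that point.*

**Proof.** Clearly (b) implies (c).

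**Step 1. Under (a), $\xi_n\to0$ for every bounded run.** By Lemma 2(iii), $n\sigma_n\to\infty$. We apply (4) with $\vartheta=1$ and $\tau\le\lceil1/\sigma_n\rceil$.

Suppose first that $\lim n\mu_n>\ell>0$. Take $m=\lceil\epsilon n\rceil$ with $0<\epsilon<1$. For large $n$ we have $\tau\le m$, and $\tau^2\sigma_m/m=O(1/(n\sigma_n))\to0$. Hence $\limsup\xi_n^2\le K\epsilon^\ell$, with $K$ independent of $\epsilon$. Let $\epsilon\to0$.

Suppose next that $n\mu_n\to0$. Fix $M\in\mathbb N$ and take $m=M\,m(n)$. By Lemma 2, $\tau\le m\le n$ for large $n$. We also have $\sigma_m/m\le\sigma_n^2/M$ and $\sum_{k=m(n)}^m\mu_k\to0$. So (4) gives, for large $n$,
$$\xi_n^2\le K\exp\Big(-\sum_{k=m(n)}^n\mu_k\Big)+\frac KM,$$
with $K$ independent of $M$. On the other hand, Lemma 4 gives $\xi_n^2\le K/(n\sigma_n^2)$.

For each $n$, one of the two terms of $\Lambda_n$ is at least $\Lambda_n/2$. Therefore $\limsup\xi_n^2\le K/M$. Let $M\to\infty$.

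**Step 2. (a) implies (b).** The two limits follow from Step 1 and Lemma 5. Let $x^*$ be a weak cluster point. By Lemma 1(i), $x^*\in Fix(T)$.

Since $\bar S$ is monotone, $\langle\bar Sz,x_n-z\rangle\le\langle\bar Sx_n,x_n-z\rangle$. Hence $\langle\bar Sz,x^*-z\rangle\le0$ for all $z\in Fix(T)$. Replace $z$ by $x^*+t(z-x^*)$, divide by $t$, and let $t\downarrow0$. This gives $x^*\in\Phi$.

**Step 3. (c) fails if $n\sigma_n$ is bounded.** If $\sum\sigma_n<\infty$, take the unit ball, $T=I$, $S=0$, $u=0$ and $x_1\ne0$. Then $\Phi=\{0\}$, while
$$x_n\to\prod_k(1-\mu_k)(1-\alpha\sigma_k)\,x_1\ne0.$$
If $\sum\sigma_n=\infty$, apply Lemmas 8 and 6.

**Step 4. (c) fails if $n\sigma_n\to\infty$ and (a) fails.** By Lemma 2(ii), $n\mu_n\to0$. Choose $L\ge1$ such that $\Lambda_n\le L$ for infinitely many $n$, and consider only such $n$. Given $\eta$ and $N$, let $M=M(\eta)$ be as in Lemma 7. Put
$$m=\max\{k:\sigma_k\ge Mk\sigma_n^2\},\qquad\Pi_0=e^{-2(L+1)},\qquad\omega=\varepsilon_0\Pi_0L^{-1/2}\sigma_n.$$

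As $n\to\infty$, we have $m\to\infty$ and $m<m(n)\le M(m+1)$. So for large $n$, $m\le n/2$ and $\sum_{k=m}^n\mu_k\le L+1$. The latter gives $\Pi\ge\Pi_0$. By the maximality of $m$,
$$M(m+1)^2\sigma_n^2>(m+1)\sigma_{m+1}\to\infty,$$
so $m\omega\to\infty$. Finally, $Mm\omega^2\le\sigma_m$ and $\omega\sqrt n\le\varepsilon_0\Pi$.

For large $n$, Lemma 7(ii) thus provides a charged $(\eta,N)$-cell whose constant does not depend on $\eta$ or $N$. Lemma 6 shows that (c) fails.

By (R3), Steps 3 and 4 cover all cases in which (a) fails. $\square$

**Corollary 1.** *Let $\sigma_n=(n+1)^{-p}$ with $p>0$, and let $\{\mu_n\}$ satisfy (R2) and (R3). Statement (b) holds if $p<1/2$ and fails if $p\ge1$. For $1/2\le p<1$, it holds if and only if*
$$\sum_{n^{2p/(1+p)}\le k\le n}\mu_k\to\infty.$$

**Proof.** The first two cases follow from $\Lambda_n\ge n\sigma_n^2$ and Lemma 2(iii). In the third, $n\sigma_n^2$ is bounded and $m(n)\sim n^{2p/(1+p)}$. If $n\mu_n\to0$, the displayed sum differs from the sum in $\Lambda_n$ by $o(1)$. Otherwise both sums diverge. $\square$

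We next determine the size of the quantity in (1).

**Theorem 2.** *Let $\sigma_n=(n+1)^{-p}$ with $0<p<1$, and $\mu_n=\nu/(n+\nu)$ with $\nu\ge0$. Put*
$$\nu'=\min\Big\{\nu,\frac{1+p}2\Big\},\qquad q=\frac12+\frac{\nu'p}{1+p}.$$

(i) *For every bounded run and every $\epsilon>0$,*
$$\|x_n-y_n\|\lesssim n^{-q+\epsilon},\qquad\|x_n-Tx_n\|\lesssim n^{-q+\epsilon}+n^{-p}.$$
*Uniformly for $z$ in bounded subsets of $Fix(T)$,*
$$\langle x_n-Sx_n,x_n-z\rangle\le K\big(n^{-\nu'(1-p)/(1+p)+\epsilon}+n^{-p}\big).$$

(ii) *There is a problem on a ball of $\ell^2$, with a unique solution, and a run such that $\|x_n-y_n\|\ge n^{-q}/\log n$ for infinitely many $n$.*

*Consequently, (1) holds for all bounded runs if $2p^2+(1-2\nu)p<1$, and fails for some bounded run if $2p^2+(1-2\nu)p>1$.*

**Proof.** (i) Fix $\vartheta\in[1,2)$. Then $P_{k,n}\lesssim(k/n)^{\vartheta\nu'}$ and $\vartheta\nu'<1+p$. Apply (4) between consecutive terms of the sequence $\min\{2^im,n\}$, $i\ge0$, and sum the resulting geometric series. For $\tau\le m\le n$ we obtain
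$$\|x_{n+\tau}-x_n\|^2\lesssim(m/n)^{\vartheta\nu'}\big(1+\tau^2m^{-1-p}\big).\tag{17}$$

Take $m=\lceil n^{1/(1+p)}\rceil$ and $\tau\le\sqrt n$. Then the hypotheses of Lemma 4 hold with $2r=\vartheta\nu'p/(1+p)\le p$. Choosing $\vartheta$ close to $2$ gives $\|d_n\|\lesssim n^{-q+\epsilon}$. The first two bounds follow from $\|x_n-y_n\|\le\|d_n\|+K\mu_n$ and Lemma 5.

For the third, take $m=\lceil n^{2p/(1+p)}\rceil$ and $\tau\le\lceil1/\sigma_n\rceil$ in (17). This gives $\xi_n^2\lesssim n^{-\vartheta\nu'(1-p)/(1+p)}$, and (7) applies.

(ii) Given $\eta$ and $N$, let $M=M(\eta)$. Take $m=\lceil n^{1/(1+p)}\rceil$ if $\nu\le(1+p)/2$, and $m=\lfloor n/2\rfloor$ otherwise. Put $\omega=\varepsilon_0\sqrt{\sigma_m/(Mm)}$.

For large $n$ we have $m\le n/2$ and $\omega\sqrt n\le\varepsilon_0$, and $m\omega\to\infty$. Lemma 7(i) gives an $(\eta,N)$-cell with
$$\|w_n-\tilde w_n\|\gtrsim M^{-1/2}(m/n)^\nu m^{-(1+p)/2}\asymp M^{-1/2}n^{-q}.$$
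Choose $n\ge N$ so large that $\alpha\|w_n-\tilde w_n\|\ge n^{-q}/\log n$, and apply Lemma 6.

The last assertion of the theorem is the comparison of $p$ with $q$. $\square$

## 4. Application

### 4.1. Split Combination of Variational Inclusion Problem

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $M_A$ and $M_B$ be maximal monotone on $H_1$ and $H_2$. For $1\le i\le N$, let $A_i:H_1\to H_1$ be $\eta_A$-inverse strongly monotone and let $B_i:H_2\to H_2$ be $\eta_B$-inverse strongly monotone. Let $a_i,b_i>0$ with $\sum a_i=\sum b_i=1$. The problem introduced in [3] has the solution set
$$\Omega=\Big\{x\in H_1:0\in\sum_ia_iA_ix+M_Ax,\ \ 0\in\sum_ib_iB_i(Ax)+M_B(Ax)\Big\}.$$
Write $J_\lambda^M=(I+\lambda M)^{-1}$. For $0<\lambda_A<2\eta_A$, $0<\lambda_B<2\eta_B$ and $0<\gamma<\|A\|^{-2}$, put
$$G=J_{\lambda_A}^{M_A}\Big(I-\lambda_A\sum_ia_iA_i\Big)\Big(I-\gamma A^*\Big(I-J_{\lambda_B}^{M_B}\Big(I-\lambda_B\sum_ib_iB_i\Big)\Big)A\Big).$$
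By Lemmas 7 and 8 of [3], $G$ is nonexpansive, and $Fix(G)=\Omega$ if $\Omega\ne\emptyset$.

For nonexpansive $S,T:H_1\to H_1$ and $\alpha,\varphi\in(0,1)$, consider
$$\begin{cases}y_n=(1-\alpha)x_n+\alpha(\sigma_nSx_n+(1-\sigma_n)Tx_n),\\ x_{n+1}=\mu_nu+(1-\mu_n)\big(\varphi y_n+(1-\varphi)Gx_n\big).\end{cases}\tag{18}$$
This is the iteration of [3] with constant $\alpha_n$ and a constant ratio $\varphi_n/\theta_n$.

**Theorem 3.** *Let the parameters be regular. If $\Lambda_n\to\infty$ and $\mathbb F=\Phi\cap\Omega\ne\emptyset$, then all weak cluster points of a bounded sequence generated by (18) lie in $\mathbb F$. If $\Lambda_n\not\to\infty$, there are data for which $\mathbb F$ is a single point and a bounded sequence generated by (18) does not converge weakly to it.*

**Proof.** Put $\alpha'=1-\varphi(1-\alpha)$ and $t=\varphi\alpha/\alpha'$. Then (18) is the scheme (2) for $\alpha'$ and the mappings
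$$S'=tS+(1-t)G,\qquad T'=tT+(1-t)G.$$
By Lemma 1(iii), $Fix(T')=Fix(T)\cap\Omega$. On this set $I-S'=t\bar S$.

Let $x$ be a weak cluster point and let $z\in\mathbb F$. Theorem 1 gives $x\in Fix(T)\cap\Omega$ and $\langle\bar Sx,z-x\rangle\ge0$. Since $z\in\Phi$, we also have $\langle\bar Sz,x-z\rangle\ge0$. Adding the two inequalities and using Lemma 1(i), we get $\bar Sx=\bar Sz$ and $\langle\bar Sz,x-z\rangle=0$. Hence
$$\langle\bar Sx,y-x\rangle=\langle\bar Sz,y-z\rangle\ge0\quad\text{for all }y\in Fix(T).$$
So $x\in\mathbb F$.

For the converse, take $H_1=H_2=\ell^2$, $A=I$, and all of $A_i,B_i,M_A,M_B$ equal to zero. Then $G=I$ and $\Omega=H_1$, and (18) is (2) with relaxation $\varphi\alpha$. Use the counterexample of Theorem 1, with $S$ and $T$ replaced by $SP_C$ and $TP_C$. $\square$

### 4.2. Split Zero Point Problem

Taking $A_i=B_i=0$ gives the following special case.

**Corollary 2.** *Let the parameters be regular, and put*
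$$\Omega_0=\{x:0\in M_Ax,\ 0\in M_B(Ax)\},\qquad G=J_{\lambda_A}^{M_A}\big(I-\gamma A^*(I-J_{\lambda_B}^{M_B})A\big),$$
*where $\lambda_A,\lambda_B>0$ and $0<\gamma<\|A\|^{-2}$. If $\Lambda_n\to\infty$ and $\Phi\cap\Omega_0\ne\emptyset$, then all weak cluster points of a bounded sequence generated by (18) lie in $\Phi\cap\Omega_0$.*

## 5. Examples

**Example 1.** Let $C=[0,1]$, $T=I$, $S=0$ and $u=x_1=1$. Then $\Phi=\{0\}$ and
$$x_{n+1}=\mu_n+(1-\mu_n)(1-\alpha\sigma_n)x_n,\qquad|x_n-y_n|=\alpha\sigma_nx_n.$$
If $\sum\sigma_n<\infty$, then $x_n\ge\prod_k(1-\alpha\sigma_k)>0$. So the run misses the solution and (1) fails. If $\mu_n\ge\epsilon\sigma_n$ for all $n$, induction gives $x_n\ge\epsilon/(\epsilon+\alpha)$. This explains the assumption $\mu_n=o(\sigma_n)$.

**Example 2.** Let $\sigma_n=(n+1)^{-p}$ with $0<p<1$, and $\mu_n=1/((n+2)\log^r(n+2))$ with $r\ge0$. The sum in Corollary 1 has order $(\log n)^{1-r}$. This gives the middle rows of Table 1. The case $r=1$, $p\ge1/2$ fails although $\sum\mu_n=\infty$.

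**Table 1.** The exponents $p\in(0,1)$ for which statement (b) of Theorem 1 holds.

| Anchor $\mu_n$ | $\sum\mu_n=\infty$ | Exponents |
|---|---|---|
| $\nu/(n+\nu)$, $\nu>0$ | yes | all |
| order $1/(n\log^rn)$, $0\le r<1$ | yes | all |
| order $1/(n\log n)$ | yes | $p<1/2$ |
| order $1/(n\log^rn)$, $r>1$ | no | $p<1/2$ |
| $0$ | no | $p<1/2$ |

**Example 3.** Take $\nu=1/5$, which is asymptotically the anchor used in Example 5 of [3]. By Theorem 1, all weak cluster points of bounded runs are solutions for every $p\in(0,1)$. By Theorem 2, condition (1) is automatic for
$$p<(\sqrt{209}-3)/20\approx0.573,$$
and can fail for every larger $p<1$. In the latter range the method is correct even on runs that violate (1).

## 6. Conclusions

(i) For constant relaxation and regular parameters, $\Lambda_n\to\infty$ is necessary and sufficient for all weak cluster points of bounded runs to solve the hierarchical problem. The same holds for common solutions with the split combination of variational inclusion problem.

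(ii) For $\sigma_n=(n+1)^{-p}$ with $1/2\le p<1$, what matters is the anchor mass between the times $n^{2p/(1+p)}$ and $n$. Divergence of the total mass is not enough.

(iii) For $0<p<1$ and harmonic anchors, the worst-case exponent of $\|x_n-y_n\|$ is $\frac12+\min\{\frac{\nu p}{1+p},\frac p2\}$. We have not decided condition (1) on the curve $2p^2+(1-2\nu)p=1$. Irregular parameters and variable relaxation are not treated.
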